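\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{lemma}{\underline{\bf Lemma}}
\def\trans{^{\rm T}}
\def\pr{{\rm pr}}
\def\cA{{\cal A}}
\def\cD{{\cal D}}
\def\cS{{\cal S}}
\def\cP{{\cal P}}
\def\cU{{\cal U}}
\newcommand{\pf}[1]{\medskip\noindent\underline{Proof of #1}:}

\begin{document}

\begin{center}
{\LARGE\bf The limits of data integration\\[2mm] with multiple quantiles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Abstract}
\end{center}

We study variable selection when $n$ individuals take part in $K$ experiments, each described by linear quantile regressions on $p$ predictors at $M$ levels with spacing $\Delta$. The predictors are drawn afresh in every experiment, the errors are heterogeneous, and their dependence across experiments is unspecified. We ask how many experiments can usefully be combined. For a bounded number of relevant predictors and a grid that is not extremely fine, the smallest average effect that permits selection is shown to be of exact order
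\[
n^{-1/2}\big\{(K^{-1}\log p)^{1/2}+(K^{-1}\log p)^{1/4}+\Delta^{\min(s,M-1)}\big\},
\]
where $s$ is the number of bounded derivatives of the error densities. The quantile levels therefore cap the gain from integration. One level can exploit about $\log p$ experiments, whereas $M$ levels spread over an interval can exploit about $M^{4s}\log p$. The lower bound behind the cap holds even for a known normal copula. The matching upper bound is attained by a balanced score statistic that estimates neither the densities nor the dependence.

\medskip\noindent
\underline{\bf Some Key Words}: Balancing weights; Data integration; Dependent experiments; Minimax variable selection; Quantile regression.

\medskip\noindent
\underline{\bf Short title}: Limits of data integration

\section{Introduction}\label{sec1}

Suppose that each of $n$ individuals takes part in $K$ experiments. Experiment $k$ yields a response $Y_k$ and a vector $X_k$, made up of an intercept and $p$ predictors, such that
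\begin{equation}\label{model}
\pr(Y_k\le X_k\trans\theta^*_{km}\mid X_k)=\tau_m\qquad(k=1,\ldots,K;\ m=1,\ldots,M).
\end{equation}
Dai, M\"uller \& Carroll (2020) proposed this model as a quantile counterpart of those of Zellner (1962) and Gao \& Carroll (2017). The errors may be heterogeneous, and the responses of one individual may be dependent. Let $\theta^{*(j)}$ collect the $KM$ coefficients of predictor $j$. The task is to find the set $\cA=\{1\le j\le p:\theta^{*(j)}\ne0\}$.

Dai et al.\ established an oracle property for a penalized estimator and the consistency of an information criterion. Their theory keeps $K$ and $M$ fixed, so it does not show what either number contributes. We ask how small the average effect $(KM)^{-1}\|\theta^{*(j)}\|_1$ of a relevant predictor may be when $K$ is large. With independent standard normal errors it may decrease like $K^{-1/4}$. One might expect the same in model (\ref{model}), whatever the levels, provided that the predictors are drawn afresh in every experiment.

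A small example shows why this fails. Take the median as the only level, and let $Y_k=(1+X_{k1}/2)\varepsilon_k$ with $X_{k1}=\pm1$ and standard normal $\varepsilon_k$. The predictor has no effect on the median. If all errors are shifted by $h$, it acquires the effect $h/2$. When the errors of an individual share a common component, a shift of order $n^{-1/2}$ cannot be detected reliably, however many experiments are run.

Additional levels weaken this example. A predictor that has no effect at two nearby levels has almost no effect on the local scale, so a shift changes its coefficients very little. We show that this mechanism determines the answer. If the levels have spacing $\Delta$ and the error densities have $s$ bounded derivatives, the minimax threshold for the average effect is of order $\delta_0+\delta_1$, where
\begin{equation}\label{rates}
\delta_0=n^{-1/2}\Big\{\Big(\frac{\log p}{K}\Big)^{1/2}+\Big(\frac{\log p}{K}\Big)^{1/4}\Big\},\qquad
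\delta_1=n^{-1/2}\Delta^r,\qquad r=\min(s,M-1).
\end{equation}
This holds for bounded $|\cA|$ whenever $\Delta^r\ge n^{-1/2}\log n$ and $\log p\le nK$. There is no upper limit on $K$.

High dimensional quantile selection was studied at one level by Wang, Wu \& Li (2012) and Lee, Noh \& Park (2014), and over a range of levels by Zheng, Peng \& He (2015). Jacobson, Ham \& Sherwood (2026) considered inference over such a range. These articles treat a single experiment, where effects smaller than $n^{-1/2}$ are out of reach. Lam et al.\ (2022) pooled tasks whose coefficients are similar, which we do not assume. For mean models with independent noise, selection across tasks was analyzed by Lounici et al.\ (2011) and Kolar, Lafferty \& Wasserman (2011). Butucea et al.\ (2023) gave necessary and sufficient conditions for group selection in Gaussian noise. The term $\delta_0$ is familiar from that literature.

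It is also known that the bias of regression quantiles restricts the number of independent samples over which they can be averaged; see Volgushev, Chao \& Cheng (2019), Galvao, Gu \& Volgushev (2020) and Chiang \& Wu (2026). The term $\delta_1$ has a different origin. It is larger than that bias, it applies to every procedure, and it is absent for independent experiments. That common shocks do not average out is an old observation (Andrews, 2005). We are not aware of earlier work showing that further quantile levels reduce their influence, or giving the rate at which they do so.

Our contribution is thus the term $\delta_1$, together with a procedure that attains $\delta_0+\delta_1$ for unknown designs, heterogeneous errors and an arbitrary copula. The procedure can select predictors whose coefficients are too small for their signs to be estimated in any single experiment.

Section \ref{sec2} states the assumptions and the lower bound. Section \ref{sec3} describes the selector and gives the upper bounds. Section \ref{sec4} works out three choices of levels, and Section \ref{sec5} discusses what remains open. The Appendix contains the proofs.

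\section{Selection threshold}\label{sec2}

We fix integers $q,s\ge1$ and numbers $a\in(0,1/2)$, $\alpha\in(0,1/4)$ and $B\ge B_0$. Here $B_0\ge1$ depends only on $a$ and $s$, and is large enough for the examples in the proof of Theorem \ref{th1} to satisfy the assumptions below. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on these five quantities. We assume that $p\ge2$ and that $n$ exceeds such a constant. We write $u\asymp v$ if $cv\le u\le Cv$.

The levels are $\tau_m=\tau_1+(m-1)\Delta$ and lie in $[a,1-a]$. For $M=1$ we set $\Delta=1$. Let $F_k(\cdot\mid x)$ and $Q_k(\cdot\mid x)$ be the conditional distribution and quantile functions of $Y_k$. The observations are
\[
X_{ki}=(1,X_{ki1},\ldots,X_{kip})\trans,\qquad Y_{ki}=Q_k(U_{ki}\mid X_{ki})\qquad(i=1,\ldots,n),
\]
where the unobserved rank $U_{ki}$ is uniform on $(0,1)$. For $\cD\subset\{1,\ldots,p\}$, the subvector $X_{ki\cD}$ consists of the intercept and the predictors in $\cD$.

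\begin{assumption}\label{A1}
The vectors $(U_{1i},\ldots,U_{Ki})$, $i=1,\ldots,n$, are independent draws from an arbitrary copula. The $X_{ki}$ are independent of each other and of all ranks, and $X_{ki}$ is distributed as $X_k$.
\end{assumption}

\begin{assumption}\label{A2}
All predictors lie in $[-1,1]$, and $E\{{\rm var}(X_{kij}\mid X_{ki\cD})\}\ge1/B$ whenever $j\notin\cD$ and $|\cD|<2q$.
\end{assumption}

\begin{assumption}\label{A3}
Model (\ref{model}) holds with $|\cA|\le q$ and $\|\theta^*_{km}\|_1\le B$.
\end{assumption}

\begin{assumption}\label{A4}
Every $F_k(\cdot\mid x)$ has a density bounded by $B$. On $[a/2,1-a/2]$ the first $s+1$ derivatives of $Q_k(\cdot\mid x)$ exist and are bounded by $B$ in absolute value, and $Q_k'(\cdot\mid x)\ge1/B$.
\end{assumption}

Assumption \ref{A1} describes the dependence structure in the simulations of Dai et al.\ (2020), which have independently generated predictors and correlated errors. Some condition of this kind is needed, since otherwise the experiments could be identical copies. Assumption \ref{A2} says that no predictor is almost a function of a few others. The designs are otherwise unknown and may differ between experiments. The bound on $|\cA|$ in Assumption \ref{A3} corresponds to the fixed model size that Dai et al.\ require for their information criterion. For $s=1$, Assumption \ref{A4} is their density condition, made uniform over an interval of levels. Linearity and sparsity are assumed only at the $M$ modeled levels.

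Let $\cP(\delta)$ be the class of models that satisfy Assumptions \ref{A1}--\ref{A4} and
\[
(KM)^{-1}\|\theta^{*(j)}\|_1\ge\delta\qquad\hbox{for every }j\in\cA.
\]
The case $\cA=\emptyset$ is included. A selector is a possibly randomized estimator $\widehat\cA$ of $\cA$. The selection threshold is
\[
\delta^*=\inf\big\{\delta>0:\ \hbox{some selector has }\textstyle\sup_{\cP(\delta)}\pr(\widehat\cA\ne\cA)\le\alpha\big\}.
\]

\begin{theorem}\label{th1}
If $\Delta\ge n^{-1/2}$ and $\log p\le nK$, then $\delta^*\ge c(\delta_0+\delta_1)$. Moreover, for every $\kappa\in(0,1]$ there are two models in $\cP(c\kappa^{1/2}\delta_1)$, both with the normal copula whose pairwise correlations equal $\kappa$, such that every selector fails with probability at least $3/8$ under one of them.
\end{theorem}

Thus any fixed positive correlation produces the term $\delta_1$, and knowing the copula does not remove it. In the two models the design is also known, and all experiments have the same coefficients.

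\section{Balanced score selector}\label{sec3}

Under Assumption \ref{A1} the experiments are independent given the ranks. Averaging a statistic over experiments therefore removes its conditional noise, but not its conditional mean. For an irrelevant predictor we need a statistic whose conditional mean is of order $\delta_1$, although the empirical distribution of the ranks fluctuates on the larger scale $n^{-1/2}$.

Choose three disjoint blocks $I_0,I_1,I_2$ of $N=\lfloor n/3\rfloor$ individuals. Fix a working set $\cS$ with $|\cS|\le2q$ and an index $j\in\cS$, and write $Z_{ki}=X_{ki(\cS\setminus\{j\})}$. The following three steps are carried out in every experiment.

\begin{enumerate}
\item For each $m$, with $\rho_m(u)=u\{\tau_m-I(u<0)\}$, minimize
\begin{equation}\label{pilot}
\textstyle\sum_{i\in I_0}\rho_m(Y_{ki}-X_{ki\cS}\trans\theta)+\theta\trans\theta
\end{equation}
and truncate the coordinates of the minimizer to $[-2B,2B]$. The quadratic term only serves to make the minimizer unique. Call the result $\widetilde\theta_{km}$, and let $\widetilde\beta_{km}$ and $\widetilde\gamma_{km}$ be the parts that belong to $Z_{ki}$ and $X_{kij}$.

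\item For $b=1,2$, choose numbers $\mu_{ki}\in[-1,1]$, $i\in I_b$, that are multiples of $1/n$, and put $w_{ki}=X_{kij}-\mu_{ki}$. They are chosen to minimize the imbalance over half-spaces,
\begin{equation}\label{balance}
\sup_v\Big|N^{-1}\sum_{i\in I_b}w_{ki}I\{(Z_{ki}\trans,\mu_{ki})v>0\}\Big|,
\quad\hbox{subject to}\quad N^{-1}\sum_{i\in I_b}w_{ki}^2\ge\frac1{2B}.
\end{equation}
The constraint can always be met with $\mu_{ki}=\pm1$. One of the finitely many minimizers is drawn uniformly at random, independently for each $k$ and $b$.

\item Compute the scores
\[
V_{kmb}=N^{-1}\textstyle\sum_{i\in I_b}w_{ki}\{\tau_m-I(Y_{ki}\le Z_{ki}\trans\widetilde\beta_{km}+\mu_{ki}\widetilde\gamma_{km})\}.
\]
\end{enumerate}

The experiments and levels are integrated through
\[
T(\cS,j)=(KM)^{-1}\textstyle\sum_{k=1}^K\sum_{m=1}^MV_{km1}V_{km2}.
\]
For a cutoff $t$ we select
\begin{equation}\label{selector}
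\widehat\cA=\Big\{j:\ \max_{\cD\ni j,\,|\cD|\le q}\ \min_{|\cD'|\le q}\ T(\cD\cup\cD',j)>t\Big\}.
\end{equation}
This form ensures that only working sets containing $\cA$ have to be analyzed.

The scores resemble the rank scores of Gutenbrunner et al.\ (1993), with balancing weights in the spirit of Zubizarreta (2015) replacing the least squares residuals of the predictor. Cross-products that avoid a variance term are a standard device; see Chen \& Qin (2010). Half-spaces enter for a reason specific to multiple quantiles. Differencing the model across levels shows that the reciprocal density is within $O(\Delta^r)$ of a linear function of the predictors. For an irrelevant $j$, the error of the preliminary fit on the scale of the ranks is therefore close to a ratio of two linear functions of $(Z_{ki},\mu_{ki})$. The level sets of such a ratio are half-spaces, and the weights cancel them.

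\begin{theorem}\label{th2}
Let $\Delta\ge n^{-1/2}\log n$ and $\bar\delta=\delta_0+\delta_1+n^{-1}\log n$. There are constants $C_1$ and $C_2$ such that the selector (\ref{selector}) with $t=C_1\bar\delta^2$ satisfies $\pr(\widehat\cA\ne\cA)\le\alpha$ for every model in $\cP(C_2\bar\delta)$. Consequently, if $\Delta^r\ge n^{-1/2}\log n$ and $\log p\le nK$, then
\[
\delta^*\asymp n^{-1/2}\big\{(K^{-1}\log p)^{1/2}+(K^{-1}\log p)^{1/4}+\Delta^{\min(s,M-1)}\big\}.
\]
\end{theorem}

The next result shows that the term $\delta_1$ arises only when heterogeneity and dependence are both present.

\begin{theorem}\label{th3}
Let the grid be arbitrary and $\log p\le nK$.

\noindent(a) If $\cP(\delta)$ is restricted to models in which no $Q_k'(\tau_m\mid x)$ depends on $x$, then $c\delta_0\le\delta^*\le C(\delta_0+n^{-1}\log n)$.

\noindent(b) If $\cP(\delta)$ is restricted to independent experiments, then $c\delta_0\le\delta^*\le C(\delta_0+n^{-1})$.
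\end{theorem}

\section{Examples}\label{sec4}

The threshold in Theorem \ref{th2} has the same order as $\delta_0$ with $K$ replaced by
\[
K_{\rm eff}=\min(K,\ \Delta^{-4r}\log p).
\]
We may regard $K_{\rm eff}$ as the number of experiments that can be integrated.

\subsection{One level}

For $M=1$ we have $\delta^*\asymp n^{-1/2}\{1+(K^{-1}\log p)^{1/2}\}$. About $\log p$ experiments remove the cost of searching among $p$ predictors. Further experiments do not change the order of the threshold, however smooth the densities are.

\subsection{Levels spread over an interval}

Suppose that $M>s$ levels fill a fixed interval, so that $\Delta$ is of order $1/M$, and that the condition $\Delta^s\ge n^{-1/2}\log n$ holds. Then $K_{\rm eff}$ is of order $\min(K,M^{4s}\log p)$. For $s=1$, the dependence costs no more than a constant factor exactly when $M$ is at least of order $(K/\log p)^{1/4}$.

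\subsection{Two nearby levels}

For $M=2$ and $\Delta=n^{-1/2}\log n$ we have $\delta^*\asymp\delta_0+n^{-1}\log n$. With enough experiments, a second level thus lowers the threshold from $n^{-1/2}$ to $n^{-1}\log n$.

In the last two examples the gain comes from the model: an irrelevant predictor is known to have no effect at several neighboring levels. The gain is also specific to selection. The two-point argument for Theorem \ref{th1}, with $\varphi(u)=u/2$, shows that no coefficient can be estimated uniformly at a rate faster than $n^{-1/2}$. This holds for every $K$ and every grid, even if the coefficient is common to all experiments.

\section{Conclusion and discussion}\label{sec5}

We have found the order of the weakest effect that can be selected from dependent experiments with heterogeneous errors. The two ingredients of the model of Dai et al.\ (2020) turn out to be linked, since the quantile levels decide how many experiments can be used.

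Several questions remain. We do not know the threshold for grids with $\Delta<n^{-1/2}\log n$, and our bounds do not match when $\delta_0+\delta_1$ is of smaller order than $n^{-1}\log n$. We have not treated a growing number of relevant predictors, or predictors that are partly shared between experiments. Finally, the selector is meant to show that the threshold is attainable. It searches over subsets and weights, and its cutoff involves the constants of the model class. A fast version with a data-driven cutoff would be needed for applications.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

\pf{Theorem \ref{th1}}
In all models of this proof the predictors are independent random signs, so Assumption \ref{A2} holds.

We begin with $\delta_1$. For $u\in[0,1]$ put
\[
\varphi(u)=\frac12\Big(\frac\Delta\pi\Big)^{s+1}\sin\frac{\pi(u-\tau_1)}{\Delta}\quad\hbox{if }M>s,\qquad
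\varphi(u)=\frac1{2\,s!}\prod_{m=1}^M(u-\tau_m)\quad\hbox{if }M\le s.
\]
In both cases $\varphi$ and its first $s+1$ derivatives are bounded by $1/2$, and
\begin{equation}\label{phi}
\varphi(\tau_m)=0,\qquad|\varphi(\tau_m+v)|\ge c\Delta^rv\quad(0\le v\le\Delta/2,\ \tau_m+v\le1).
\end{equation}
Let $\Phi$ be the standard normal distribution function, and let $L_i$ and $L_{ki}$ be independent standard normal variables. For $h\ge0$ define the model $P_h$ by
\[
\varepsilon_{ki}=(h+\kappa^{1/2}L_i)+(1-\kappa)^{1/2}L_{ki},\qquad
Y_{ki}=\varepsilon_{ki}+X_{ki1}\varphi\{\Phi(\varepsilon_{ki})\}.
\]
The maps $y\mapsto y\pm\varphi\{\Phi(y)\}$ have derivative at least $1/2$. Hence the ranks are $\Phi(\varepsilon_{ki}-h)$, which have the stated copula, and
\[
Q_k(u\mid x)=\Phi^{-1}(u)+h+x_1\varphi[\Phi\{\Phi^{-1}(u)+h\}].
\]
For $h\le1$, Assumptions \ref{A1}--\ref{A4} hold if $B_0$ is large enough.

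Under $P_0$ we have $\cA=\emptyset$. Now take $h=(\kappa/n)^{1/2}/2\le\Delta/2$. Then $\Phi\{\Phi^{-1}(\tau_m)+h\}-\tau_m$ lies in $[ch,h]$. By (\ref{phi}), $P_h$ has $\cA=\{1\}$ and belongs to $\cP(c\kappa^{1/2}\delta_1)$. Given the $n$ variables $h+\kappa^{1/2}L_i$, the law of the data does not depend on $h$. The Kullback--Leibler divergence between $P_0$ and $P_h$ is thus at most $nh^2/(2\kappa)=1/8$. By Pinsker's inequality their total variation distance is at most $1/4$, so the two error probabilities of any selector add up to at least $3/4$. This proves the second assertion, and $\kappa=1$ gives $\delta^*\ge c\delta_1$.

The term $\delta_0$ follows from the usual second moment method. Put $x=K^{-1}\log p$ and $\delta^2=\max(x,x^{1/2})/(2n)\le1$. Draw $j$ uniformly from $\{1,\ldots,p\}$, draw independent signs $\nu_1,\ldots,\nu_K$, and let $Y_{ki}=\delta\nu_kX_{kij}+L_{ki}$. Compare this mixture with the model in which the $Y_{ki}$ are independent of each other and of the predictors, with law $\{N(\delta,1)+N(-\delta,1)\}/2$. All these models belong to $\cP(\delta)$ if $B_0$ is large enough, and only the last has $\cA=\emptyset$.

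The likelihood ratio is $p^{-1}\sum_j\Lambda_j$, where
\[
\Lambda_j=\textstyle\prod_kE_{\nu_k}\prod_i\{1+\nu_kX_{kij}\tanh(\delta Y_{ki})\}.
\]
Under the model with $\cA=\emptyset$ we have $E(\Lambda_j\Lambda_l)=1$ for $j\ne l$. With $v=E\tanh^2(\delta Y_{ki})\le2\delta^2$,
\[
E\Lambda_j^2=[\{(1+v)^n+(1-v)^n\}/2]^K\le\cosh^K(2n\delta^2)\le e^{Kx}=p,
\]
because $\log\cosh y\le\min(y,y^2)$ for $y\ge0$. The chi-squared divergence is therefore at most one, and the total variation distance is at most $1/2$. Every selector fails with probability at least $1/4>\alpha$ under one of the models. Hence $\delta^*\ge\delta\ge c\delta_0$. \hfill$\Box$

\bigskip
For the upper bounds, call a variable $W$ {\em $n$-sub-Gaussian} if $E\exp(cnW^2)\le2$. Sums of boundedly many such variables are again $n$-sub-Gaussian. We use two standard facts.

\begin{itemize}
\item[(F1)] Let $O_1,\ldots,O_N$ be independent, not necessarily identically distributed. Let $|g|\le2$, and let $H$ range over a class of sets of Vapnik--Chervonenkis dimension at most $C$. Then
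\[
\sup_H\Big|N^{-1}\sum_i[g(O_i)I(O_i\in H)-E\{g(O_i)I(O_i\in H)\}]\Big|
\]
is $n$-sub-Gaussian. This follows from symmetrization, the entropy bound and the bounded differences inequality; see Vershynin (2018, Section 8.3 and Theorem 2.9.1).

\item[(F2)] If $\pi$ is a uniform random permutation of $\{1,\ldots,N\}$ and $|g_{il}|\le2$, then $N^{-1}\sum_ig_{i\pi(i)}-N^{-2}\sum_{i,l}g_{il}$ is $n$-sub-Gaussian (Maurey, 1979).
\end{itemize}

We also record two consequences of Assumption \ref{A4}. With $y=x\trans\theta^*_{km}$,
\begin{align}
&c\le\{F_k(y+u\mid x)-\tau_m\}/u\le B\qquad(0<|u|\le2B),\label{slope}\\
&|F_k(y+u+v\mid x)-F_k(y+u\mid x)-v/Q_k'(\tau_m\mid x)|\le C|v|(|u|+|v|)\qquad(u,v\in\mathbb R).\label{taylor}
\end{align}
Both hold because the density is bounded everywhere, while within distance $a/(2B)$ of $y$ it is at least $1/B$ and has a bounded derivative.

Call $(\cS,j)$ {\em admissible} if $\cA\subset\cS$, $|\cS|\le2q$ and $j\in\cS$. There are at most $p^C$ admissible pairs. For such a pair we identify $\theta^*_{km}$ with its restriction to the intercept and $\cS$, and split it into $\beta_{km}$ and $\gamma_{km}=\theta^*_{kmj}$. Let $e_k=\max_m\|\widetilde\theta_{km}-\theta^*_{km}\|_1$, and let $\eta_{kb}$ be the minimal imbalance in (\ref{balance}).

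Write $\cU$ for the array of all ranks and $G_{kb}$ for the empirical distribution function of $\{U_{ki}:i\in I_b\}$. Define
\[
\xi_k=\max_b\sup_{0\le u\le1}|G_{kb}(u)-u|,\qquad
\omega_k=\max_b\sup_{0\le u\le v\le1}\Big\{|G_{kb}(v)-G_{kb}(u)-(v-u)|-\frac{v-u}2\Big\}.
\]
These two quantities do not depend on $(\cS,j)$. By (F1), $\xi_k$ is $n$-sub-Gaussian.

\begin{lemma}\label{le1}
For every admissible pair there are variables $z_1,\ldots,z_K\in[0,1]$ that, conditionally on $\cU$, are independent and $n$-sub-Gaussian, and that satisfy
\[
e_k+\eta_{k1}+\eta_{k2}\le C\sigma_k,\qquad\hbox{where }\sigma_k=\xi_k+z_k.
\]
If $\sigma_k\le c$, the truncation after (\ref{pilot}) has no effect.
\end{lemma}

\pf{Lemma \ref{le1}}
We omit the index $k$. Put $S_N(\theta)=N^{-1}\sum_{i\in I_0}X_{i\cS}I(Y_i\le X_{i\cS}\trans\theta)$ and
\[
\zeta=\sup_\theta\|S_N(\theta)-E\{S_N(\theta)\mid\cU\}\|_\infty.
\]
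Given $\cU$, the pairs $(X_{i\cS},Y_i)$ are independent, so $\zeta$ is conditionally $n$-sub-Gaussian by (F1). The event $Y_i\le y$ is the same as $U_i\le F(y\mid X_i)$. Hence
\[
E\{S_N(\theta)\mid\cU\}=E_X[X_\cS\,G_0\{F(X_\cS\trans\theta\mid X)\}],
\]
which differs from $ES_N(\theta)$ by at most $\xi$ in every coordinate. Thus $\sup_\theta\|S_N(\theta)-ES_N(\theta)\|_\infty\le\xi+\zeta$. Letting the intercept tend to infinity gives the same bound for the deviation of the sample mean $\bar X_\cS$ from its expectation.

For any vector $v$ and $l\in\cS$, Assumption \ref{A2} gives $E(X_\cS\trans v)^2\ge v_l^2/B$. The intercept coordinate satisfies $|v_0|\le E|X_\cS\trans v|+\sum_{l\in\cS}|v_l|$. Therefore
\begin{equation}\label{eigen}
E(X_\cS\trans v)^2\ge c\|v\|_1^2.
\end{equation}
A subgradient of $N^{-1}$ times (\ref{pilot}) is $g(\theta)=S_N(\theta)-\tau_m\bar X_\cS+2\theta/N$. By (\ref{slope}) and (\ref{eigen}), for $\|v\|_1\le1$,
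\[
v\trans g(\theta^*_m+v)\ge c\|v\|_1^2-C\|v\|_1(\xi+\zeta+n^{-1}).
\]
This is positive on the sphere $\|v\|_1=C_3(\xi+\zeta+n^{-1})$ for a suitable $C_3$, provided that the radius is at most one. By convexity the minimizer then lies inside the sphere, and it is not truncated. If the radius exceeds one, we use that $e\le C$ by truncation. In both cases $e\le C(\xi+\zeta+n^{-1})$.

Next let $\mu_i^\circ$ be $E(X_{ij}\mid Z_i)$ rounded to a multiple of $1/n$, and let $w_i^\circ=X_{ij}-\mu_i^\circ$. Then $\mu_i^\circ$ is a function of $Z_i$, $|E(w_i^\circ\mid Z_i)|\le1/n$ and $E(w_i^\circ)^2\ge1/B$. By (F1), the imbalance of this choice is $n$-sub-Gaussian. By Hoeffding's inequality, it violates the constraint in (\ref{balance}) with probability at most $e^{-cn}$. Since $\eta_b\le2$ always, $\eta_b$ is $n$-sub-Gaussian. It is also independent of $\cU$.

Take $z=\min(1,\zeta+\eta_1+\eta_2+n^{-1})$. Given $\cU$, this depends only on the predictors of experiment $k$, which gives the conditional independence. \hfill$\Box$

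\bigskip
Write $\widetilde y_{kmi}=Z_{ki}\trans\widetilde\beta_{km}+\mu_{ki}\widetilde\gamma_{km}$ and
\[
\bar V_{kmb}=N^{-1}\textstyle\sum_{i\in I_b}w_{ki}[\tau_m-G_{kb}\{F_k(\widetilde y_{kmi}\mid X_{ki})\}].
\]
This is the average of $V_{kmb}$ over all ways of matching the pairs $(X_{ki},\mu_{ki})$ in block $b$ with the ranks in that block. The next lemma is deterministic, and it is the main step.

\begin{lemma}\label{le2}
Let $(\cS,j)$ be admissible and let $\epsilon>0$ be sufficiently small. Put
\[
\Gamma_{km}=\sum_{l:\,|l-m|\le r}|\gamma_{kl}|,\qquad
D_k=\sigma_k\Delta^r+\sigma_k^2+\omega_k+\sigma_kI(\sigma_k>\epsilon\Delta).
\]
Then, with constants that do not depend on $\epsilon$,
\[
\bar V_{kmb}=\lambda_{kmb}\gamma_{km}+R_{kmb},\qquad c\le\lambda_{kmb}\le C,\qquad|R_{kmb}|\le C(\epsilon\Gamma_{km}+D_k).
\]
\end{lemma}

\pf{Lemma \ref{le2}}
We omit $k$ and $b$. Call a sequence indexed by $i$ {\em linear} if it has the form $(Z_i\trans,\mu_i)v$. We have
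\[
\widetilde y_{mi}=X_i\trans\theta^*_m-w_i\gamma_m+d_i,\qquad
d_i=Z_i\trans(\widetilde\beta_m-\beta_m)+\mu_i(\widetilde\gamma_m-\gamma_m).
\]
The sequence $d_i$ is linear, and $|d_i|\le e\le C\sigma$. Since $|w_i\gamma_m|\le2B$, (\ref{slope}) gives
\[
F(X_i\trans\theta^*_m-w_i\gamma_m\mid X_i)=\tau_m-A_iw_i\gamma_m,\qquad c\le A_i\le B.
\]
We claim that there are numbers $t_i$ such that
\begin{equation}\label{claim}
|F(\widetilde y_{mi}\mid X_i)-(\tau_m+t_i-A_iw_i\gamma_m)|\le C(\epsilon\Gamma_m+D),
\end{equation}
and with the following two properties:
\begin{itemize}
\item[(i)] $|t_i|\le C\sigma$ and $\tau_m+t_i\in[0,1]$;
\item[(ii)] for each real $u$, the set $\{i:t_i>u\}$ is the set on which some linear sequence is positive.
\end{itemize}
The choice $t_i=0$ has both properties, because $Z_i$ contains the intercept. If $\sigma>\epsilon\Delta$, it also satisfies (\ref{claim}), since the left side is at most $B|d_i|\le CD$.

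Now let $\sigma\le\epsilon\Delta$, and write $Q_i'=Q'(\tau_m\mid X_i)$. By (\ref{taylor}),
\begin{equation}\label{first}
|F(\widetilde y_{mi}\mid X_i)-(\tau_m+d_i/Q_i'-A_iw_i\gamma_m)|\le C\sigma(\sigma+|\gamma_m|).
\end{equation}
Take a set $J$ of $r+1$ consecutive indices in $\{1,\ldots,M\}$ that contains $m$. Differentiating the polynomial that interpolates $Q(\cdot\mid X_i)$ at the levels in $J$ gives
\[
\Big|Q_i'-\Delta^{-1}\sum_{l\in J}h_lX_i\trans\theta^*_l\Big|\le C\Delta^r,
\]
where the coefficients $h_l$ are bounded and do not depend on $i$. This uses the bound on the derivative of order $r+1\le s+1$. For $r=0$ it holds with $h_m=0$. Since $X_i\trans\theta^*_l=Z_i\trans\beta_l+\mu_i\gamma_l+w_i\gamma_l$, there is a linear sequence $\ell_i$ with
\[
|Q_i'-\ell_i|\le\chi,\qquad\chi=C(\Delta^r+\Gamma_m/\Delta).
\]

If $\chi\le1/(2B)$, then $\ell_i\ge1/(2B)$ and we put $t_i=d_i/\ell_i$. Property (i) holds for small $\epsilon$, because $\sigma\le\epsilon$ and $\tau_m\in[a,1-a]$. Property (ii) holds because $t_i>u$ is equivalent to $d_i-u\ell_i>0$. If $\chi>1/(2B)$, we put $t_i=0$. In either case $|d_i/Q_i'-t_i|\le C\sigma\chi$. Together with (\ref{first}), $|\gamma_m|\le\Gamma_m$ and $\sigma\le\epsilon\Delta\le\epsilon$, this proves (\ref{claim}).

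By the definition of $\omega$, for any $u,v\in[0,1]$ the difference $G(v)-G(u)$ is within $\omega$ of $A'(v-u)$ for some $A'\in[1/2,3/2]$. Apply this with $u=\tau_m+t_i$ and $v=F(\widetilde y_{mi}\mid X_i)$, and call the factor $A_i'$. Then (\ref{claim}) and $|w_i|\le2$ yield
\begin{equation}\label{split}
\Big|\bar V_m-\gamma_mN^{-1}\sum_iA_iA_i'w_i^2-N^{-1}\sum_iw_i\{\tau_m-G(\tau_m+t_i)\}\Big|\le C(\epsilon\Gamma_m+D).
\end{equation}
The coefficient of $\gamma_m$ lies in $[c,C]$ by the constraint in (\ref{balance}). We take it as $\lambda_m$.

It remains to bound the last sum in (\ref{split}). Let $u_1<\cdots<u_L$ be the distinct values of the $t_i$, and put $g_l=G(\tau_m+u_l)$. Then
\[
\tau_m-G(\tau_m+t_i)=(\tau_m-g_1)-\textstyle\sum_{l<L}(g_{l+1}-g_l)I(t_i>u_l).
\]
By (ii), the average of $w_i$ times any of these indicators is at most $\eta$ in absolute value, and so is the average of the $w_i$. The $g_l$ are nondecreasing, and $|g_l-\tau_m|\le\xi+C\sigma$ by (i). The last term inside the modulus in (\ref{split}) is therefore bounded by
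\[
\eta(|\tau_m-g_1|+g_L-g_1)\le C\sigma^2\le CD.
\]
This completes the proof. \hfill$\Box$

\begin{lemma}\label{le3}
Let $\epsilon$ be a fixed constant and $\Delta\ge n^{-1/2}\log n$. With probability at least $1-\alpha/2$, we have $K^{-1}\sum_kD_k^2\le C\bar\delta^2$ for all admissible pairs.
\end{lemma}

\pf{Lemma \ref{le3}}
Choose $c_1$ such that $E\exp(c_1n\xi_k^2)\le2$ and $E\{\exp(c_1nz_k^2)\mid\cU\}\le2$. Put $h=\{2\log n/(c_1n)\}^{1/2}$. Once $n$ exceeds a constant, $2h\le\epsilon\Delta$. We have $\sigma_k\le2$, and $\sigma_k>2h$ implies $\max(\xi_k,z_k)>h$. Treating the cases $\sigma_k\le2h$ and $\sigma_k>2h$ separately gives
\begin{equation}\label{Dk}
D_k^2\le C\{h^4+\omega_k^2+\xi_k^2\Delta^{2r}+I(\xi_k>h)\}+C\{z_k^2\Delta^{2r}+z_k^2I(z_k>h)\}.
\end{equation}

For a fixed interval of length $\ell$, Bernstein's inequality shows that its empirical mass differs from $\ell$ by more than $\ell/2+x/N$ with probability at most $2e^{-cx}$. A union bound over intervals whose endpoints are multiples of $1/N$, followed by monotonicity, gives
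\[
\pr\{\omega_k>(x+C)/N\}\le CN^2e^{-cx}.
\]
Hence $E\omega_k^2\le C(n^{-1}\log n)^2$. Also $E\xi_k^2\le C/n$ and $\pr(\xi_k>h)\le2n^{-2}$. The average over $k$ of the first term in (\ref{Dk}) thus has mean at most $C\bar\delta^2$. By Markov's inequality it is at most $C\bar\delta^2$ with probability at least $1-\alpha/4$. This step needs no independence between experiments. It also needs no union bound, because the term does not depend on $(\cS,j)$.

For the second term, Jensen's inequality and the choice of $h$ give
\[
E\{\exp(c_1nz_k^2\Delta^{2r})\mid\cU\}\le2^{\Delta^{2r}},\qquad
E[\exp\{c_1nz_k^2I(z_k>h)/2\}\mid\cU]\le1+2/n.
\]
By conditional independence and Chernoff's bound, with probability at least $1-2e^{-x}$,
\[
K^{-1}\textstyle\sum_k\{z_k^2\Delta^{2r}+z_k^2I(z_k>h)\}\le C\{n^{-1}\Delta^{2r}+n^{-2}+x/(nK)\}.
\]
Take $x=C\log p$ and apply a union bound over the admissible pairs. \hfill$\Box$

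\bigskip
For arrays indexed by $(k,m)$, write $\langle u,v\rangle=(KM)^{-1}\sum_{k,m}u_{km}v_{km}$ and $\|u\|_*^2=\langle u,u\rangle$.

\begin{lemma}\label{le4}
For $b=1,2$ let $V_b=\bar V_b+W_b$, where the arrays $\bar V_b$ are nonrandom. Suppose that the $W_{kmb}$ are centered and $n$-sub-Gaussian, and that the vectors $(W_{kmb})_{m\le M}$ are independent over $(k,b)$. Then for every constant $C_4$ there is a $C$ such that, with probability at least $1-6p^{-C_4}$,
\[
|\langle V_1,V_2\rangle-\langle\bar V_1,\bar V_2\rangle|\le C\delta_0(\|\bar V_1\|_*+\|\bar V_2\|_*+\delta_0).
\]
\end{lemma}

\pf{Lemma \ref{le4}}
The difference equals $\langle\bar V_1,W_2\rangle+\langle W_1,\bar V_2\rangle+\langle W_1,W_2\rangle$. Each term is an average of $K$ independent centered variables. By the triangle inequality for Orlicz norms, $M^{-1}\sum_m\bar V_{km1}W_{km2}$ has sub-Gaussian norm at most $C\{(nM)^{-1}\sum_m\bar V_{km1}^2\}^{1/2}$. The second term is analogous, and $M^{-1}\sum_mW_{km1}W_{km2}$ has subexponential norm at most $C/n$. By the Hoeffding and Bernstein inequalities (Vershynin, 2018, Theorems 2.6.2 and 2.8.1), the difference is bounded by
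\[
C(\|\bar V_1\|_*+\|\bar V_2\|_*)\{x/(nK)\}^{1/2}+Cn^{-1}\{(x/K)^{1/2}+x/K\}
\]
with probability at least $1-6e^{-x}$. Take $x=C_4\log p$. \hfill$\Box$

\pf{Theorem \ref{th2}}
Fix an admissible pair. For each $k$ and $b=1,2$, the pairs $(X_{ki},\mu_{ki})$, $i\in I_b$, are exchangeable, because (\ref{balance}) is symmetric in the observations and ties are broken uniformly. By Assumption \ref{A1}, these $2K$ collections are independent of each other, and jointly independent of $\cU$ and the data in block $I_0$.

Condition on $\cU$, on the data in $I_0$ and on the $2K$ unordered collections. What remains random is a uniform permutation for each $(k,b)$, and these permutations are independent. Since
\[
I(Y_{ki}\le\widetilde y_{kmi})=I\{U_{ki}\le F_k(\widetilde y_{kmi}\mid X_{ki})\},
\]
the conditional mean of $V_{kmb}$ is $\bar V_{kmb}$. By (F2), Lemma \ref{le4} applies conditionally. With $C_4$ large enough, the conclusions of Lemmas \ref{le3} and \ref{le4} hold for all admissible pairs on an event of probability at least $1-\alpha$. We work on this event.

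We have $\|\Gamma\|_*\le(2s+1)\|\gamma\|_*$. Lemmas \ref{le2} and \ref{le3} therefore give $\|R_b\|_*\le C\epsilon\|\gamma\|_*+C\bar\delta$ and $\|\bar V_b\|_*\le C(\|\gamma\|_*+\bar\delta)$. Moreover,
\[
\langle\bar V_1,\bar V_2\rangle\ge c\|\gamma\|_*^2-C\|\gamma\|_*(\|R_1\|_*+\|R_2\|_*)-\|R_1\|_*\|R_2\|_*.
\]
Choose $\epsilon$ so small that the multiples of $\epsilon\|\gamma\|_*^2$ use up at most half of the first term. This choice depends only on $s$ and the constants in Lemma \ref{le2}. Lemma \ref{le4} and Young's inequality then give constants $c_2$ and $C_1$ such that
\begin{equation}\label{separate}
T(\cS,j)\ge c_2\|\gamma\|_*^2-C_1\bar\delta^2,\qquad\hbox{and}\qquad T(\cS,j)\le C_1\bar\delta^2\ \hbox{ if }\gamma=0.
\end{equation}

Let $j\notin\cA$. For every $\cD$ in (\ref{selector}), the choice $\cD'=\cA$ gives an admissible pair with $\gamma=0$. Hence $j\notin\widehat\cA$.

Let $j\in\cA$, and choose $\cD=\cA$. Every $\cD'$ gives an admissible pair with $\|\gamma\|_*\ge(KM)^{-1}\|\theta^{*(j)}\|_1\ge C_2\bar\delta$. If $c_2C_2^2>2C_1$, then (\ref{separate}) shows that $j\in\widehat\cA$. This proves the first assertion.

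Finally, $\Delta^r\ge n^{-1/2}\log n$ implies both $\Delta\ge n^{-1/2}\log n$ and $\delta_1\ge n^{-1}\log n$. The second assertion now follows from Theorem \ref{th1}. \hfill$\Box$

\pf{Theorem \ref{th3}}
The models used for $\delta_0$ in the proof of Theorem \ref{th1} belong to both restricted classes, and that argument made no use of the grid. This gives the lower bounds.

(a) In the proof of Lemma \ref{le2}, $Q_i'$ now does not depend on $i$. When $\sigma\le\epsilon$ we may therefore take $t_i=d_i/Q_i'$, which is linear, and obtain (\ref{claim}) directly from (\ref{first}). When $\sigma>\epsilon$ we take $t_i=0$. The lemma then holds with $\Gamma_{km}=|\gamma_{km}|$ and $D_k=\sigma_k^2+\omega_k+\sigma_kI(\sigma_k>\epsilon)$. The proofs of Lemma \ref{le3} and Theorem \ref{th2} go through with all terms containing $\Delta^r$ deleted, and with $2h\le\epsilon$ in place of $2h\le\epsilon\Delta$.

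(b) We first show that the preliminary estimator has bias $O(n^{-1})$. Bounds of this type are known (Volgushev et al., 2019), and we include a short leave-one-out proof. Fix an admissible pair, omit $k$ and $m$, and write $x_i=X_{i\cS}$.

Let $\theta^\circ$ be the untruncated minimizer of (\ref{pilot}), and let $\theta^+$ be the minimizer after an independent observation $(x_0,Y_0)$ is added. Put $R^\circ=Y_0-x_0\trans\theta^\circ$ and $R^+=Y_0-x_0\trans\theta^+$. If $R^+>0$, then $\tau x_0$ is a subgradient of the original objective at $\theta^+$, while $0$ is a subgradient at $\theta^\circ$. Monotonicity of subgradients gives $R^\circ\ge R^+>0$. In the same way, $R^+<0$ implies $R^\circ<0$.

The responses are conditionally continuous, so almost surely at most $2q+1$ residuals vanish at $\theta^+$. By exchangeability, $\pr(R^+=0)\le C/n$. The first order condition, with the sum taken over all $N+1$ observations, gives
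\[
\big\|\textstyle\sum_ix_i\{I(Y_i\le x_i\trans\theta^+)-\tau\}\big\|_1\le C+2\|\theta^+\|_1.
\]
It also shows that $\|\theta^+\|_1\le Cn$. By Lemma \ref{le1}, applied to $N+1$ observations, $\|\theta^+\|_1\le C$ except with probability $Ce^{-cn}$. Hence $E\|\theta^+\|_1\le C$.

Put $\Psi(\theta)=E[x_0\{I(Y_0\le x_0\trans\theta)-\tau\}]$. Exchangeability and the comparison of signs now yield
\[
\|E\Psi(\theta^\circ)\|_1=\|E[x_0\{I(R^\circ\le0)-\tau\}]\|_1\le C/n.
\]
The same bound holds for $\widetilde\theta$, which equals $\theta^\circ$ except with probability $Ce^{-cn}$. By (\ref{taylor}),
\[
\|\Psi(\theta)-\Sigma(\theta-\theta^*)\|_1\le C\|\theta-\theta^*\|_1^2,\qquad\Sigma=E\{x_0x_0\trans/Q'(\tau\mid X_0)\}.
\]
The matrix $\Sigma$ has a bounded inverse by (\ref{eigen}), and $\|\widetilde\theta-\theta^*\|_1$ is $n$-sub-Gaussian by Lemma \ref{le1}. It follows that $\|E\widetilde\theta-\theta^*\|_1\le C/n$.

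Now use the rule (\ref{selector}) with $V_{kmb}$ replaced by the estimator $\widetilde\gamma_{km}$ computed from block $I_b$. For independent experiments, Lemma \ref{le4} applies with $\bar V_{kmb}=E\widetilde\gamma_{km}$, and $\|\bar V_b-\gamma\|_*\le C/n$. This gives (\ref{separate}) with $\delta_0+n^{-1}$ in place of $\bar\delta$. The proof ends as for Theorem \ref{th2}. \hfill$\Box$

\section*{References}
\begingroup\small\parindent=0pt\parskip=4pt

Andrews, D. W. K. (2005). Cross-section regression with common shocks. {\em Econometrica} {\bf 73}, 1551--1585.

Butucea, C., Mammen, E., Ndaoud, M. \& Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. {\em Ann. Statist.} {\bf 51}, 312--333.

Chen, S. X. \& Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\em Ann. Statist.} {\bf 38}, 808--835.

Chiang, H. D. \& Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

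Dai, G., M\"uller, U. U. \& Carroll, R. J. (2020). Data integration in high dimension with multiple quantiles. arXiv:2006.16357.

Galvao, A. F., Gu, J. \& Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. {\em J. Econometrics} {\bf 218}, 178--215.

Gao, X. \& Carroll, R. J. (2017). Data integration with high dimensionality. {\em Biometrika} {\bf 104}, 251--272.

Gutenbrunner, C., Jure\v{c}kov\'a, J., Koenker, R. \& Portnoy, S. (1993). Tests of linear hypotheses based on regression rank scores. {\em J. Nonparam. Statist.} {\bf 2}, 307--331.

Jacobson, T., Ham, D. \& Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Kolar, M., Lafferty, J. \& Wasserman, L. (2011). Union support recovery in multi-task learning. {\em J. Mach. Learn. Res.} {\bf 12}, 2415--2435.

Lam, H., Wang, K., Wu, Y. \& Zhang, Y. (2022). Adaptive data fusion for multi-task non-smooth optimization. arXiv:2210.12334.

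Lee, E. R., Noh, H. \& Park, B. U. (2014). Model selection via Bayesian information criterion for quantile regression models. {\em J. Am. Statist. Assoc.} {\bf 109}, 216--229.

Lounici, K., Pontil, M., van de Geer, S. \& Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. {\em Ann. Statist.} {\bf 39}, 2164--2204.

Maurey, B. (1979). Construction de suites sym\'etriques. {\em C. R. Acad. Sci. Paris} A {\bf 288}, 679--681.

Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

Volgushev, S., Chao, S.-K. \& Cheng, G. (2019). Distributed inference for quantile regression processes. {\em Ann. Statist.} {\bf 47}, 1634--1662.

Wang, L., Wu, Y. \& Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. {\em J. Am. Statist. Assoc.} {\bf 107}, 214--222.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. {\em J. Am. Statist. Assoc.} {\bf 57}, 348--368.

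Zheng, Q., Peng, L. \& He, X. (2015). Globally adaptive quantile regression with ultra-high dimensional data. {\em Ann. Statist.} {\bf 43}, 2225--2258.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. {\em J. Am. Statist. Assoc.} {\bf 110}, 910--922.

\endgroup
\end{document}
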